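\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}

\title{Masking, mixing and sampling:\\ a characterisation of the Resistance score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly proper scoring rule determines a link from logits to probabilities, and hence a way of redistributing probability when an outcome is masked. For the logarithmic score these are the softmax and conditioning. For the Resistance score on a graph, masked mass follows a random walk until it reaches an available node, so masking commutes with mixing estimates. We prove that this property characterises Resistance scores among all strictly proper scores with continuous entropy on at least three outcomes. No graph, kernel or differentiability is assumed. On at least four outcomes we also classify the scores for which a mixture remains a mixture after masking, possibly with new weights: they are the Resistance scores and an explicit family of logarithmic type. Exactly three kinds of score in this class have a link that can be sampled by adding noise to the logits. They are the logarithmic score and the Resistance scores of paths and of cycles, whose links are the logit, Hotelling and Salop models of discrete choice.
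\end{abstract}

\section{Introduction}

Hilfiker, Brack and Sterchi (2026) introduced the Resistance score for evaluating a probability distribution on the nodes of a graph. It is strictly proper, and it contains the Brier score and the Ranked probability score (RPS) as the cases of the complete graph and the path. At the end of their paper they suggest training with its Fenchel--Young version. This amounts to replacing the softmax by a new link function, built from effective resistances.

Two operations are routinely performed on a softmax. One \emph{masks} an unavailable outcome by setting its logit to $-\infty$, which conditions the distribution on the remaining outcomes. One also \emph{samples} by adding Gumbel noise to the logits and taking the largest. What becomes of these operations for the Resistance score, and do they distinguish it from the many other strictly proper scores on a graph?

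Masking turns out to determine the score. Suppose that two estimates are averaged and a node is then masked. It is natural to ask that the result be the same as if each estimate had been masked before averaging. Conditioning satisfies only a weaker statement: the masked average lies between the masked estimates, but the weights change. We find all scores with either property.

\begin{itemize}
\item On at least three outcomes, masking commutes with mixing if and only if the score is the Resistance score of a connected weighted graph (Theorem~\ref{thm:main}).
\item On at least four outcomes, the weaker property adds only an explicit family of logarithmic scores, whose entropies are sums of one-node terms (Theorem~\ref{thm:main}).
\item The link of a kernel score can be sampled by additive noise if and only if the score is the Resistance score of a path or a cycle (Theorem~\ref{thm:kernel}).
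\item On at least four outcomes, the weaker masking property and additive noise together leave exactly the logarithmic score, paths and cycles (Theorem~\ref{thm:three}). Thus one axiom singles out the logit, Hotelling and Salop models among additive random utility models (Corollary~\ref{cor:choice}).
\end{itemize}

Sections~\ref{sec:problem}--\ref{sec:related} give the definitions, background and related work. Section~\ref{sec:masking} treats masking and Section~\ref{sec:noise} treats sampling. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Problem Statement}\label{sec:problem}

Let $V=\{1,\dots,N\}$. Write $\Delta$ for the simplex of distributions on $V$, $\Delta^\circ$ for its relative interior, and $\Delta_A$ for the face of distributions supported on $A\subseteq V$. Let $S:\Delta\times V\to\R\cup\{\infty\}$ be a strictly proper scoring rule, with smaller values better. Its \emph{entropy} $H(p)=\sum_i p_iS(p,i)$ is strictly concave (Gneiting and Raftery, 2007). Throughout, a \emph{score} is such a rule for which $H$ is finite and continuous on $\Delta$. All definitions and proofs below use only $H$.

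For logits $\theta\in\R^N$ and nonempty $A\subseteq V$, put
\[
 \pi^A(\theta)=\operatorname*{arg\,max}_{r\in\Delta_A}\ \ip{\theta}{r}+H(r).
\]
The \emph{link} is $\pi=\pi^V$. It is the prediction function of the Fenchel--Young loss generated by $H$ (Blondel et al., 2020). The map $\pi^A$ results from setting the logits outside $A$ to $-\infty$. We abbreviate $\pi^{V\setminus\{j\}}$ to $\pi^{-j}$ and put $U=\pi^{-1}(\Delta^\circ)$.

\begin{definition}\label{def:mask}
A score \emph{preserves betweenness} if, whenever $\theta,\theta',\theta''\in U$ and $\pi(\theta'')=(1-t)\pi(\theta)+t\pi(\theta')$ with $t\in[0,1]$, there is for each $j$ a number $t_j\in[0,1]$ such that
\[
 \pi^{-j}(\theta'')=(1-t_j)\,\pi^{-j}(\theta)+t_j\,\pi^{-j}(\theta').
\]
It \emph{preserves mixtures} if one can always take $t_j=t$.
\end{definition}

\begin{definition}
A score has the \emph{substitutes property} if $\pi_j$ is non-increasing in $\theta_k$ for all $k\ne j$. It has a \emph{noise representation} if there is a random vector $\varepsilon\in\R^N$, with law independent of $\theta$, such that
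\[
 \pi_j(\theta)=\Pr(\theta_j+\varepsilon_j>\theta_k+\varepsilon_k\text{ for all }k\neq j)
 \qquad\text{for all }\theta\text{ and }j.
\]
\end{definition}

The coordinates of $\varepsilon$ may be dependent, and no density is required. A noise representation implies the substitutes property.

Two scores are \emph{equivalent} if their entropies satisfy $H=cH_0+\ip{a}{\cdot}$ with $c>0$. Then $\pi(\theta)=\pi_0((\theta+a)/c)$, so equivalence preserves all four properties. When $H_0$ is differentiable, equivalence means that $S(p,i)=cS_0(p,i)+a_i$ for $p\in\Delta^\circ$. Our task is to classify the scores with these properties up to equivalence.

\section{Background on Links and Kernel Scores}

\subsection{Links}

We use some standard facts of convex analysis (Rockafellar, 1970). The map $\pi^A$ is continuous and depends only on the differences $\theta_k-\theta_l$ with $k,l\in A$. The link is the gradient of the convex function $W(\theta)=\max_{r\in\Delta}\ip{\theta}{r}+H(r)$. Moreover, $\pi(\theta)=p$ exactly when $-\theta$ is a supergradient of $H$ at $p$.

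It follows that $\pi$ maps $U$ onto $\Delta^\circ$ with convex fibres. Modulo constant vectors this map is proper, because supergradients are bounded on compact subsets of $\Delta^\circ$. Hence the open set $U$ is connected.

Suppose that $H$ is differentiable on the relative interior of every face, and that $\pi(\theta)=p\in\Delta^\circ$. A point $r$ in the relative interior of $\Delta_A$ equals $\pi^A(\theta)$ if and only if
\begin{equation}\label{eq:foc}
 (\partial_k-\partial_l)H(r)=(\partial_k-\partial_l)H(p)\qquad\text{for all }k,l\in A.
\end{equation}
For such entropies we write $p^A=\pi^A(\theta)$.

\subsection{Kernel scores}

Kernel scores have quadratic entropies. For a strictly proper kernel score, the Hessian of $-H$ is a strictly positive definite operator on $\one^\perp$. Let $\Lambda$ be its inverse, extended by $\Lambda\one=0$. This matrix is the Jacobian of $\pi$ on $U$, and it determines the score up to equivalence.

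Let $G$ be a connected graph on $V$ with symmetric weights $c_{jk}\ge0$, degrees $d_j=\sum_kc_{jk}$ and Laplacian $L$. Let $\Omega$ be the matrix of effective resistances $\omega_{jk}=(e_j-e_k)^\top L^\dagger(e_j-e_k)$. The \emph{Resistance score} of Hilfiker et al.\ (2026), its entropy and its matrix $\Lambda$ are
\[
 S_{\rm res}(p,i)=(p-e_i)^\top L^\dagger(p-e_i),\qquad
 H(p)=\tfrac12p^\top\Omega p,\qquad \Lambda=\tfrac12L .
\]
Graphs below are weighted and connected unless stated otherwise.

\section{Related Work}\label{sec:related}

\paragraph{Revision of probabilities.}
G\"ardenfors (1982) identified revision rules that commute with mixtures with \emph{general imaging}, in which excluded mass is moved by a Markov kernel. Leitgeb (2017) applied this to opinion pooling. Leitgeb and Pettigrew (2010) observed that minimising Brier inaccuracy gives an additive revision rule. Csisz\'ar (1991) characterised least squares and maximum entropy using a locality axiom that leads to separable objectives. We ask which imaging rules arise from masking the link of a score, without assuming separability. They turn out to be exactly the hitting laws of irreducible reversible chains.

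\paragraph{Resistance and potential theory.}
Cartan (1945) described balayage as an orthogonal projection in the energy norm, and Proposition~\ref{prop:walk} is the finite version of this fact. Substitution along a Markov chain is the choice model of Blanchet et al.\ (2016). For the correspondence between Laplacians and resistance matrices, see D\"orfler and Bullo (2013) and Devriendt (2022). Feng et al.\ (2018) study the substitutes property for regularised choice, including quadratic regularisers. Proposition~\ref{prop:subs} is a short consequence of these ideas. Our contribution is the converse to Proposition~\ref{prop:walk} among general scores, together with the classifications built on it.

\paragraph{Random utility.}
Luce (1959) characterised the logit form by requiring that masking be conditioning. The line and circle models are due to Hotelling (1929) and Salop (1979). We use their versions with quadratic transport costs (d'Aspremont et al., 1979; Economides, 1989), whose piecewise linear demands are well known. Hofbauer and Sandholm (2002) showed that additive noise models are regularised maximisations, and that the converse fails.

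Jaffe and Weyl (2010) and Armstrong and Vickers (2015) examine whether linear demand can arise from discrete choice. A recent preprint (arXiv:2612.17151) studies additive noise for the entmax family. That family contains sparsemax (Martins and Astudillo, 2016), the link of the Brier score, so we claim no novelty for the unweighted complete graph in Theorem~\ref{thm:kernel}. The rectangle inequality \eqref{eq:rect} is standard in this literature. We know of no earlier result that characterises the logit, line and circle models jointly.

\section{Scores that preserve mixtures or betweenness}\label{sec:masking}

We first describe two families of examples and then show that there are no others.

\subsection{The Resistance score}

\begin{proposition}\label{prop:walk}
For the Resistance score and $p\in\Delta^\circ$, the masked distribution $p^A$ is the law of the first node of $A$ visited by the random walk with initial law $p$ and transition probabilities $c_{jk}/d_j$. In particular, the Resistance score preserves mixtures.
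\end{proposition}

\begin{proof}
Let $r$ be this hitting law. It is positive on $A$ and linear in $p$. Let $d_kg_k$ be the expected number of visits to $k$ strictly before the walk reaches $A$, so that $g=0$ on $A$. Counting arrivals at $k$ gives
\[
 p_k+\sum_jg_jc_{jk}=d_kg_k+r_k,
\]
that is, $p-r=Lg$. Hence $L^\dagger(p-r)$ is constant on $A$. The Hessian of $H$ on $\one^\perp$ is $-2L^\dagger$, so this is \eqref{eq:foc}.
\end{proof}

\subsection{Scores of logarithmic type}

\begin{definition}\label{def:log}
A score is of \emph{logarithmic type} if its entropy is
\[
 H(p)=-\sigma\sum_{j\in J}(p_j+b_j)\log|p_j+b_j|,
\]
where, for some node $o$, one of the following holds:
\begin{enumerate}
\item[(i)] $J=V$ or $J=V\setminus\{o\}$, $\sigma=1$, and all $b_j\ge0$;
\item[(ii)] $J=V$ or $J=V\setminus\{o\}$, $\sigma=-1$, and all $b_j\le-1$;
\item[(iii)] $J=V$, $\sigma=1$, $b_o<-1$, and $b_j=0$ for $j\ne o$.
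\end{enumerate}
\end{definition}

The logarithmic score is case (i) with $J=V$ and $b=0$. In (i) and (ii) each summand is strictly concave, and the coordinates in $J$ determine $p$. In (iii), $H$ differs by a constant from the homogeneous entropy $-\sum_kx_k\log(x_k/\sum_lx_l)$, evaluated at $x_j=p_j$ for $j\ne o$ and $x_o=-b_o-1>0$. No two such vectors $x$ are proportional, so $H$ is again strictly concave.

Up to shifts and reflections, these functions are the conjugates of the multinomial, Poisson and negative multinomial cumulant functions, with the sign reversed. Those families also occur in the classification of quadratic variance functions by Casalis (1996), which we do not use.

\begin{proposition}\label{prop:log}
Scores of logarithmic type preserve betweenness. If $A\subseteq J$ and $|A|\ge2$, then
\begin{equation}\label{eq:logmask}
 p^A_k+b_k=\kappa\,(p_k+b_k)\quad(k\in A),\qquad
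 \kappa=\frac{1+\sum_{l\in A}b_l}{\sum_{l\in A}(p_l+b_l)} .
\end{equation}
If $o\in A\setminus J$, then all masked mass moves to $o$.
\end{proposition}

\begin{proof}
The vector defined by \eqref{eq:logmask} sums to one. In (i) we have $\kappa\ge1$, and in (ii) we have $0<\kappa\le1$. Both give $p_k^A\ge p_k$. In (iii) the formula is conditioning if $o\notin A$. Otherwise $0<\kappa\le1$, so $p_o^A\ge p_o$ and $p^A_k=\kappa p_k>0$ for $k\ne o$. Thus $p^A$ is positive on $A$.

The ratios $(p_k+b_k)/(p_l+b_l)$ are unchanged, which gives \eqref{eq:foc}. If $o\in A\setminus J$, moving mass to $o$ also leaves every derivative in \eqref{eq:foc} unchanged. Each of these maps is affine, or linear-fractional with a denominator of constant sign, and so sends segments to segments.
\end{proof}

\subsection{The classification}

In the next four lemmas we assume that
\begin{equation}\label{eq:hyp}
\text{$N\ge3$ and $S$ preserves mixtures,\quad or\quad $N\ge4$ and $S$ preserves betweenness.}
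\end{equation}
Taking $\theta=\theta'$ in Definition~\ref{def:mask} shows that, on $U$, $\pi^{-j}(\theta)$ depends only on $\pi(\theta)$. We write $\pi^{-j}=T_j\circ\pi$, with $T_j:\Delta^\circ\to\Delta_{V\setminus\{j\}}$. The first step shows that $T_j$ is a projection from a point, possibly at infinity.

\begin{lemma}\label{lem:proj}
For each $j$ there is $z^j\in\R^N$, with $z^j_j=1$ and $z^j_k\le0$ for $k\ne j$, such that
\begin{equation}\label{eq:proj}
 T_j(p)=\frac{p-p_jz^j}{1-s_jp_j},\qquad s_j=\sum_kz^j_k .
\end{equation}
The denominator is positive on $\Delta^\circ$. If $S$ preserves mixtures, then $s_j=0$.
\end{lemma}

\begin{proof}
Write $T=T_j$, and let $F$ be the relative interior of $\Delta_{V\setminus\{j\}}$.

\emph{Step 1: if $p^n\in\Delta^\circ$ tends to $r\in F$, then $T(p^n)\to r$.}
Otherwise $r^n=T(p^n)\to r'\ne r$ along a subsequence. Choose $\theta^n$ with $\pi(\theta^n)=p^n$. For a small fixed $\eta\in(0,1)$ and large $n$, the point $p^n+\eta(r^n-r)$ lies in $\Delta$. Optimality of $r^n$ and of $p^n$ gives
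\[
 \eta\bigl(H(r)-H(r^n)\bigr)\le\eta\ip{\theta^n}{r^n-r}
 \le H(p^n)-H\bigl(p^n+\eta(r^n-r)\bigr).
\]
In the limit, $H((1-\eta)r+\eta r')\le(1-\eta)H(r)+\eta H(r')$. This contradicts strict concavity.

If $S$ preserves mixtures, then $T$ is affine, and by Step 1 its affine extension fixes $F$. This gives \eqref{eq:proj} with $z^j_j=1$ and $s_j=0$, and we pass to Step 4. In Steps 2 and 3 we may therefore assume $N\ge4$.

\emph{Step 2: the lines $\ell_p$ through $p$ and $T(p)$ have a common point.}
We work in the projective completion of the affine hull of $\Delta$, which has dimension $N-1\ge3$. Put
\[
 B(p)=\{q\in\Delta^\circ:\ q_k/p_k>q_j/p_j\text{ for all }k\ne j\}.
\]
This open set contains all points of $\Delta^\circ$ sufficiently near any given point of $F$. Finite intersections of such sets are therefore nonempty.

Each $q\in B(p)$ lies on an open segment from $p$ to some $r\in F$. Apply betweenness to $p$, $q$ and points of this segment tending to $r$. By Step 1, $T(q)$ lies on the segment from $T(p)$ to $r$. Hence $\ell_q$ and $\ell_p$ are coplanar, and so they meet.

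Choose $p^1\in\Delta^\circ$ and $p^2\in B(p^1)\setminus\ell_{p^1}$. Their lines meet in a point $O$ and span a plane $\Pi$. Let $Q=(B(p^1)\cap B(p^2))\setminus\Pi$. For $q\in Q$, the line $\ell_q$ meets both lines but meets $\Pi$ only once, so it passes through $O$.

Now let $p$ be arbitrary. If $O\notin\ell_p$, then every $q\in Q\cap B(p)$ lies in the plane spanned by $O$ and $\ell_p$. This is impossible, because $Q\cap B(p)$ is open and nonempty.

\emph{Step 3: the formula.}
Represent $O$ by a nonzero vector $z\in\R^N$. The line $\ell_p$ meets the hyperplane $\{x_j=0\}$ only at $T(p)$, and $T$ is not constant by Step 1. Hence $z_j\ne0$, and we scale so that $z_j=1$. Put $s=\sum_kz_k$. Since $z$ lies in the span of $p$ and $T(p)$, comparing $j$-th coordinates and coordinate sums gives
\[
 p-p_jz=(1-sp_j)\,T(p).
\]
If $1-sp_j$ vanished somewhere in $\Delta^\circ$, then every point of the slice $\{p_j=1/s\}$ of $\Delta^\circ$ would equal $z/s$, which is absurd. So $1-sp_j$ is positive throughout.

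\emph{Step 4: the signs.}
We have $p_k-p_jz^j_k\ge0$ on $\Delta^\circ$. Letting $p_k\to0$ with $p_j$ fixed gives $z^j_k\le0$.
\end{proof}

In particular, $T_j(p)$ is positive outside $j$. Put
\[
 X_{jk}(p)=z^j_k-s_jp_k .
\]
Changing $\theta_j$ moves $\pi(\theta)$ in the direction $(X_{jk})_{k\in V}$. Because $\pi$ is a gradient, these directions must satisfy a detailed balance relation. Call a set $C\subseteq V$ \emph{closed} if $s_j=0$ for all $j\in C$ and $z^j_k=0$ for all $j\in C$, $k\notin C$.

\begin{lemma}\label{lem:balance}
No nonempty proper subset of $V$ is closed. For every $p$ in a dense subset of $\Delta^\circ$, there is a nonzero vector $a\ge0$ with
\begin{equation}\label{eq:balance}
 a_jX_{jk}(p)=a_kX_{kj}(p)\qquad\text{for all }j,k.
\end{equation}
\end{lemma}

\begin{proof}
The distributional second derivatives of a convex function form a symmetric matrix of Radon measures with nonnegative diagonal (Dudley, 1977). Apply this to $W$, and write $\mu_{jk}=\partial_j\pi_k$. On $U$, equation \eqref{eq:proj} reads
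\[
 \pi=\pi_jz^j+(1-s_j\pi_j)\,\pi^{-j}.
\]
The function $\pi^{-j}$ is continuous and independent of $\theta_j$. Differentiating in $\theta_j$ therefore gives, on $U$,
\begin{equation}\label{eq:hess}
 \mu_{jk}=(z^j_k-s_j\pi^{-j}_k)\,\mu_{jj}
 =\frac{X_{jk}(\pi)}{1-s_j\pi_j}\,\mu_{jj}.
\end{equation}

Suppose that $C$ is closed, nonempty and proper. For $j\in C$, \eqref{eq:hess} gives $\sum_{k\in C}\mu_{jk}=0$. For $j\notin C$ the same holds, since $\mu_{jk}=\mu_{kj}=0$ for $k\in C$. Thus $\sum_{k\in C}\pi_k$ is constant on $U$, which contradicts $\pi(U)=\Delta^\circ$.

Let $\mu=\sum_j\mu_{jj}$. By \eqref{eq:hess} and symmetry, for $\mu$-almost every $\theta\in U$ the numbers
\[
 a_j=\frac1{1-s_j\pi_j(\theta)}\,\frac{d\mu_{jj}}{d\mu}(\theta)
\]
are nonnegative, are not all zero, and satisfy \eqref{eq:balance} at $p=\pi(\theta)$. Finally, $\mu(\pi^{-1}(B))>0$ for every nonempty open $B\subseteq\Delta^\circ$. Otherwise $\pi$ would be locally constant on $\pi^{-1}(B)$, and its image $B$ would be countable.
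\end{proof}

\begin{lemma}\label{lem:algebra}
The maps $T_1,\dots,T_N$ are the masking maps of a Resistance score if all $s_j$ vanish, and of a score of logarithmic type otherwise.
\end{lemma}

\begin{proof}
Let $R=\{j:s_j\ne0\}$. If a vector $a$ from Lemma~\ref{lem:balance} is supported outside $R$, then \eqref{eq:balance} shows that its support is closed.

Suppose first that $R$ is empty. Then every $a_j$ is positive. The numbers $c_{jk}=-a_jz^j_k$, $j\ne k$, are symmetric and nonnegative, with degrees $d_j=a_j$. The resulting graph is connected, since each component is closed. By Proposition~\ref{prop:walk}, its Resistance score has the masking maps \eqref{eq:proj}.

Now suppose that $R$ is nonempty. For $j\in R$ and $k\neq j$, write
\[
 X_{jk}(p)=-s_j(p_k+b_{jk}),\qquad b_{jk}=-z^j_k/s_j .
\]
Remove the zeros of these functions from the dense set of Lemma~\ref{lem:balance}. The set remains dense. At each remaining $p$, the support of $a$ meets $R$, since it cannot be a closed proper subset. Equation \eqref{eq:balance} then forces all $a_k>0$, and also $X_{kj}(p)\ne0$ for $j\in R$ and $k\ne j$. Multiplying three balance equations gives, for distinct $j,k,l$,
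\begin{equation}\label{eq:cycle}
 X_{jk}X_{kl}X_{lj}=X_{kj}X_{lk}X_{jl}.
\end{equation}
By density, this is an identity of polynomials on the affine hull of $\Delta$. As $N\ge3$, factors $p_j+b$ and $p_k+b'$ with $j\ne k$ are never proportional there.

If $j,k\in R$ and $l\notin R$, both sides of \eqref{eq:cycle} are nonzero, but only the left side has a factor $p_k+b$. Hence $R$ is a single node or all of $V$.

\emph{Case $R=\{o\}$.}
Write $b_j=b_{oj}$. For distinct $j,k\ne o$, identity \eqref{eq:cycle} becomes
\[
 (p_j+b_j)\,z^j_kz^k_o=(p_k+b_k)\,z^k_jz^j_o .
\]
Since $z^j_o$ and $z^k_o$ are nonzero, $z^j_k=z^k_j=0$. Thus $z^j=e_j-e_o$ for $j\ne o$. Equation \eqref{eq:balance} now says that $a_os_o(p_j+b_j)=a_j>0$ on a dense set. So all $b_j\ge0$ if $s_o>0$, and all $b_j\le-1$ if $s_o<0$. Summing the coordinates of $z^o$ gives $s_o(1+\sum_{j\ne o}b_j)=1$. The maps \eqref{eq:proj} are therefore those of Proposition~\ref{prop:log} with $J=V\setminus\{o\}$.

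\emph{Case $R=V$.}
Unique factorisation in \eqref{eq:cycle} gives $b_{jk}=b_{lk}$. Call this number $b_k$. Then
\begin{equation}\label{eq:signs}
 s_jb_k=-z^j_k\ge0\quad(j\ne k),\qquad s_j\Bigl(1+\sum_{k\ne j}b_k\Bigr)=1 ,
\end{equation}
and \eqref{eq:proj} becomes \eqref{eq:logmask}. It remains to determine the possible $b$.

By \eqref{eq:balance}, the numbers $s_j(p_j+b_j)$ have a common sign at every point of our dense set. Hence $s_js_k(p_j+b_j)(p_k+b_k)\ge0$ on $\Delta^\circ$. If $-b_j\in(0,1)$, we could move $p_j$ across $-b_j$ while fixing $p_k\ne-b_k$, and the product would change sign. So each $b_j$ is at least $0$ or at most $-1$. If only one kind occurs, we are in case (i) or (ii) of Definition~\ref{def:log}.

Otherwise, take $b_o\le-1$ and $b_l\ge0$. By \eqref{eq:signs}, $s_j<0$ for every $j\ne o$. Taking $j=l$ shows that the common sign is negative, so $s_o>0$. For $k\ne o$, apply \eqref{eq:signs} once with $j=o$ and once with $j\notin\{o,k\}$ to obtain $b_k=0$. Finally, $s_l(1+b_o)=1$ gives $b_o<-1$. This is case (iii).
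\end{proof}

The last step recovers the entropy from the masking maps.

\begin{lemma}\label{lem:rigid}
The score $S$ is equivalent to the score supplied by Lemma~\ref{lem:algebra}.
\end{lemma}

\begin{proof}
Let $H_0$ be the entropy of that score. For $\theta\in U$, put $\Phi(\theta)=-\nabla H_0(\pi(\theta))$, a continuous function with values in $\R^N/\R\one$. If $j\notin\{k,l\}$, then \eqref{eq:foc} for $H_0$ gives
\[
 \Phi_k(\theta)-\Phi_l(\theta)=-(\partial_k-\partial_l)H_0\bigl(\pi^{-j}(\theta)\bigr),
\]
which does not depend on $\theta_j$. Also, $\Phi$ is invariant under adding a constant to all logits. Locally, therefore, $\Phi_k-\Phi_l=\varphi_{kl}(\theta_k-\theta_l)$ for continuous functions $\varphi_{kl}$.

For distinct $k,l,m$, these functions satisfy Pexider's equation
\[
 \varphi_{kl}(x)+\varphi_{lm}(y)=\varphi_{km}(x+y)
\]
on an open set. Its continuous solutions are locally affine with a common slope. Since $U$ is connected, $\Phi(\theta)=c\theta+v$ modulo $\one$ throughout $U$. We have $c\ne0$, because $\nabla H_0$ is injective and $\pi$ is not constant.

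Thus $(\nabla H_0(p)+v)/c$ is, modulo $\one$, the only supergradient of $H$ at $p\in\Delta^\circ$. So $H-H_0/c$ is affine on $\Delta^\circ$, and by continuity on $\Delta$. Strict concavity gives $c>0$.
\end{proof}

Propositions~\ref{prop:walk} and~\ref{prop:log}, together with the four lemmas, prove the classification.

\begin{theorem}\label{thm:main}
Let $S$ be a strictly proper scoring rule with finite continuous entropy on $N$ outcomes.
\begin{enumerate}
\item For $N\ge3$, $S$ preserves mixtures if and only if it is equivalent to the Resistance score of a connected weighted graph.
\item For $N\ge4$, $S$ preserves betweenness if and only if it is equivalent to such a Resistance score or to a score of logarithmic type.
\end{enumerate}
\end{theorem}

The graph is unique up to a common factor in its weights, since its Laplacian is proportional to $\Lambda$.

\subsection{The substitutes property}

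Among kernel scores, a simpler property selects the same class.

\begin{proposition}\label{prop:subs}
A strictly proper kernel score has the substitutes property if and only if it is equivalent to a Resistance score.
\end{proposition}

\begin{proof}
The substitutes property makes the off-diagonal entries of $\Lambda$ nonpositive. Since $\Lambda$ is symmetric with null space $\R\one$, the matrix $2\Lambda$ is the Laplacian of a connected graph.

Conversely, the restriction of $\Omega$ to a set $A$ is the resistance matrix of the Schur complement $L_A$ of $L$ onto $A$, which is again a Laplacian (D\"orfler and Bullo, 2013). Wherever $\pi(\theta)$ has support $A$, it therefore agrees with an affine map whose matrix is $L_A/2$, extended by zeros. So $\pi$ is continuous and piecewise affine, with nonpositive off-diagonal slopes on every piece.
\end{proof}

The Diffusion score of Hilfiker et al.\ (2026) has $\Lambda=\frac12(e^{\tau L/2}-\one\one^\top/N)$. On the unweighted three-node path, $\Lambda_{13}=(e^{3\tau/2}-3e^{\tau/2})/12$. For $\tau>\log3$ and $\theta\in U$, raising the logit of one endpoint therefore raises the probability of the other.

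\section{Sampling by additive noise}\label{sec:noise}

\subsection{An obstruction at branching nodes}

Suppose that a noise representation exists. Take distinct $i,k,l$, and regard $\pi_i$ as a function of $(\theta_k,\theta_l)$. For $x<x'$ and $y<y'$,
\begin{equation}\label{eq:rect}
 \pi_i(x,y)-\pi_i(x',y)-\pi_i(x,y')+\pi_i(x',y')\ge0 .
\end{equation}
Indeed, the left side is the probability that $i$ beats $k$ at $x$ but not at $x'$, beats $l$ at $y$ but not at $y'$, and beats every other node. We apply this inequality where a fourth node leaves the support.

\begin{lemma}\label{lem:degree}
Let $r$ lie in the relative interior of $\Delta_{V\setminus\{j\}}$. Suppose that $H$ has a $C^2$ extension near $r$ in the affine hull of $\Delta$, and that the Hessian of $-H$ at $r$ is strictly positive definite on $\one^\perp$, with inverse $\Lambda$. If the score has a noise representation, then $\Lambda_{jk}\ne0$ for at most two nodes $k\ne j$.
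\end{lemma}

\begin{proof}
Put $\theta^*=-\nabla H(r)$, so that $\pi(\theta^*)=r$. Fix $\delta\in\R^N$ and let $t\downarrow0$. Continuity and local strong concavity give $\pi(\theta^*+t\delta)-r=O(t)$. Only the constraint $p_j\ge0$ can be active. Dividing the first-order conditions by $t$, we find that every limit point $y$ of $(\pi(\theta^*+t\delta)-r)/t$ satisfies
\[
 y=\Lambda\delta+\nu\Lambda e_j,\qquad \nu\ge0,\quad y_j\ge0,\quad \nu y_j=0 .
\]
This system has a unique solution, so
\begin{equation}\label{eq:kink}
 \pi(\theta^*+t\delta)=r+t\Lambda\delta
 +t\,\frac{\Lambda e_j}{\Lambda_{jj}}\max\{0,-(\Lambda\delta)_j\}+o(t).
\end{equation}

Taking $\delta=e_k$, the substitutes property gives $\Lambda_{jk}\le0$ for $k\ne j$. Suppose that $\Lambda_{ji},\Lambda_{jk},\Lambda_{jl}<0$ for distinct $i,k,l$. Consider the four vectors
\[
 \delta=\pm e_k/|\Lambda_{jk}|\pm e_l/|\Lambda_{jl}| .
\]
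The maximum in \eqref{eq:kink} equals $2$ when both signs are positive, and $0$ otherwise. The linear terms cancel in \eqref{eq:rect}, whose left side is therefore $2t\Lambda_{ij}/\Lambda_{jj}+o(t)$. This is negative for small $t$, a contradiction.
\end{proof}

\subsection{Paths and cycles}

Give each edge the length $1/c_{jk}$. The nodes of a path then become points $x_1,\dots,x_N$ on a line. The nodes of a cycle become points on a circle of circumference $\ell$, with arc distance $d$.

\begin{proposition}\label{prop:circle}
The Resistance score of a cycle has the noise representation
\[
 \varepsilon_j=-d(Y,x_j)^2/\ell,\qquad Y\text{ uniform on the circle}.
\]
The Resistance score of a path has the noise representation $\varepsilon_j=Zx_j$, with $Z$ uniform on $[-1,1]$.
\end{proposition}

\begin{proof}
Consider a cycle and fix $\theta$. Lift node $j$ to the sites $x\in x_j+\ell\mathbb Z$, and give each of these sites the height $h_x=\theta_j-x^2/\ell$. Let $\psi$ be the least concave majorant of these heights on $\R$. It is piecewise linear, and its slope drops only at sites with $\psi(x)=h_x$. Since $h_{x+\ell}=h_x-2x-\ell$, the function $v(y)=\psi(y)+y^2/\ell$ is $\ell$-periodic.

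Maximising $\theta_j+\varepsilon_j$ amounts to maximising $h_x+2Yx/\ell$ over sites. The site $x$ is the unique maximiser exactly when $\psi'(x+)<-2Y/\ell<\psi'(x-)$. Thus, if $p_j$ is the probability that node $j$ wins, the slope of $\psi$ drops by $2p_j$ at each lift of $j$. On the circle,
\[
 v''=\frac2\ell-2\sum_jp_j\delta_{x_j},\qquad
 v(x_j)\ge\theta_j\ \text{ with equality if }p_j>0 .
\]

By the parallel law, $\omega_{jk}=\rho(x_j-x_k)$, where $\rho$ is the $\ell$-periodic function equal to $y(\ell-y)/\ell$ on $[0,\ell]$. The function $g(y)=\sum_kp_k\rho(y-x_k)$ satisfies $g''=-v''$. Hence $v+g$ is a constant $C$, and
\[
 \theta_j+(\Omega p)_j\le C\quad\text{with equality if }p_j>0 .
\]
These are the optimality conditions for $p=\pi(\theta)$.

For a path, join the endpoints by an additional edge whose length tends to infinity. The resistances, and hence the links, converge to those of the path. Write $Y=\ell Z/2$. With probability tending to one,
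\[
 \varepsilon_j=-Y^2/\ell+Zx_j-x_j^2/\ell\qquad\text{for all }j.
\]
The first term is common to all nodes and the last tends to zero. The limiting noise $Zx_j$ almost surely produces no ties, so the winning probabilities converge as well.
\end{proof}

The first representation is Salop's circle with quadratic transport costs. The second is Hotelling's line with quadratic costs: $Zx_j$ differs from $-(Z-x_j)^2/2$ by a common term and a fixed shift of each logit. In both cases one uniform random number suffices for sampling.

\subsection{The scores that can be sampled}

\begin{theorem}\label{thm:kernel}
A strictly proper kernel score has a noise representation if and only if it is equivalent to the Resistance score of a weighted path or cycle.
\end{theorem}

\begin{proof}
A noise representation implies the substitutes property, so the score is equivalent to a Resistance score by Proposition~\ref{prop:subs}. By Lemma~\ref{lem:degree}, each node has at most two neighbours. A connected graph with this property is a path or a cycle. The converse is Proposition~\ref{prop:circle}.
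\end{proof}

\begin{theorem}\label{thm:three}
Let $N\ge4$. A score preserves betweenness and has a noise representation if and only if it is equivalent to the logarithmic score, to the Resistance score of a weighted path, or to the Resistance score of a weighted cycle.
\end{theorem}

\begin{proof}
The listed scores have both properties, with independent Gumbel noise for the logarithmic score. By Theorems~\ref{thm:main} and~\ref{thm:kernel}, it remains to exclude the other scores of logarithmic type.

For such a score, choose $j$ with $b_j\ne0$ if $J=V$, and choose $j=o$ otherwise. Take $r$ in the relative interior of $\Delta_{V\setminus\{j\}}$. The numbers $w_k=\sigma(r_k+b_k)$, $k\in J$, are nonzero. So $H$ extends smoothly near $r$, and the Hessian of $-H$ is the form $\sum_{k\in J}y_k^2/w_k$ on $\one^\perp$. This form is strictly positive definite in cases (i) and (ii). The same holds in case (iii), because $\sum_{k\ne o}y_k^2/r_k\ge y_o^2$ and $w_o<-1$. Its inverse is
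\[
 \Lambda=\begin{cases}
 \operatorname{diag}(w)-ww^\top/\sum_kw_k,&J=V,\\[2pt]
 \sum_{k\ne o}w_k(e_k-e_o)(e_k-e_o)^\top,&J=V\setminus\{o\}.
 \end{cases}
\]
Row $j$ has $N-1\ge3$ nonzero off-diagonal entries, so Lemma~\ref{lem:degree} excludes a noise representation.
\end{proof}

The condition $N\ge4$ is needed. On three outcomes, the entropy $\sum_{j=1}^2(p_j-p_j\log p_j)$ preserves betweenness by Proposition~\ref{prop:log}. Its link is $p_j=e^{\theta_j-\theta_3}$ for $j=1,2$, normalised if these two numbers sum to more than one. This link is represented by the noise $(-\log Z,-\log(1-Z),0)$, with $Z$ uniform on $[0,1]$.

Theorem~\ref{thm:three} can also be stated without reference to scores. The passage from noise to entropy is given in Appendix~\ref{app:rum}.

\begin{corollary}\label{cor:choice}
Let $N\ge4$, and let $\varepsilon\in\R^N$ be an integrable random vector whose pairwise differences have no atoms. Let $\pi^A(\theta)$ be the law of the maximiser of $\theta_j+\varepsilon_j$ over $j\in A$. These choice probabilities satisfy the betweenness condition of Definition~\ref{def:mask} if and only if, up to a common rescaling and fixed shifts of the $\theta_j$, they are those of the logit model or of one of the two models in Proposition~\ref{prop:circle}.
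\end{corollary}

\subsection{Comparison of scores: two toy examples}

On the unweighted path with four nodes, take $p=(0.1,0.2,0.3,0.4)$ and mask node $3$. The logarithmic score gives $(1/7,2/7,0,4/7)$ and the Brier score gives $(0.2,0.3,0,0.5)$. The Resistance score gives $(0.1,0.35,0,0.55)$, passing the masked mass only to the two neighbours.

The obstruction to sampling is also visible on four nodes. On the unweighted star with three leaves, give the centre logit $0$ and leaf $k$ logit $2u_k-1$. The leaf probabilities are the Euclidean projection of $u$ onto $\{p\ge0:\sum_kp_k\le1\}$. Take $u=(1/4,x,y)$ with $x,y\in\{0,3/4\}$. The first leaf has probability $0$ when $x=y=3/4$, and $1/4$ in the other three cases. The left side of \eqref{eq:rect} is $-1/4$, so every additive noise model misses one of these probabilities by at least $1/16$. The same bound holds on every unweighted tree that is not a path, by giving sufficiently negative logits to all nodes outside such a star.

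\begin{table}[h]
\centering
\caption{Properties of strictly proper scores for $N\ge4$, up to equivalence.}
\begin{tabular}{lcccc}
\toprule
Score & Mixtures & Betweenness & Substitutes & Noise\\
\midrule
Logarithmic score & \no & \yes & \yes & \yes\\
Resistance score, path (including RPS) or cycle & \yes & \yes & \yes & \yes\\
Resistance score, other graphs (including Brier) & \yes & \yes & \yes & \no\\
All other kernel scores & \no & \no & \no & \no\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\paragraph{Scope and limitations.}
Definition~\ref{def:mask} concerns estimates of full support. If a sparse link outputs a zero, different logits can give the same estimate but different masked estimates, and Proposition~\ref{prop:walk} need not apply. Our results are structural and make no claim about training performance.

\paragraph{Choice of scoring rule.}
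Masking the logits of a Resistance model does not perform Bayesian conditioning. If one learns only that the target is not node $j$, one should condition the output distribution directly. Masking the logits suits cases where the mass of an unavailable node should pass to nearby nodes, as when labels are removed from a taxonomy or candidate sites are closed. If that operation must also commute with averaging an ensemble, Theorem~\ref{thm:main} leaves only the choice of graph.

\paragraph{Extensions and future work.}
We have not classified the scores that preserve betweenness for $N=3$. There any two lines are coplanar, so Step 2 of Lemma~\ref{lem:proj} gives no information. It would also be useful to know how closely additive noise can approximate the Resistance link on a general graph.

\section{Conclusion}

The Resistance score can be derived from a requirement that mentions no graph: masking should commute with mixing. The graph appears because the link is a gradient, which forces the transfer of masked mass to be reversible. Allowing the mixture weights to change adds only scores of logarithmic type. Requiring a sampler based on additive noise then leaves the softmax, the line and the circle.

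\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

M. Armstrong and J. Vickers. Which demand systems can be generated by discrete choice? \emph{J. Econ. Theory} 158, 2015.

J. Blanchet, G. Gallego and V. Goyal. A Markov chain approximation to choice modeling. \emph{Oper. Res.} 64, 2016.

M. Blondel, A. Martins and V. Niculae. Learning with Fenchel--Young losses. \emph{J. Mach. Learn. Res.} 21, 2020.

H. Cartan. Th\'eorie du potentiel newtonien: \'energie, capacit\'e, suites de potentiels. \emph{Bull. Soc. Math. France} 73, 1945.

M. Casalis. The $2d+4$ simple quadratic natural exponential families on $\R^d$. \emph{Ann. Statist.} 24, 1996.

I. Csisz\'ar. Why least squares and maximum entropy? \emph{Ann. Statist.} 19, 1991.

C. d'Aspremont, J. Gabszewicz and J.-F. Thisse. On Hotelling's ``Stability in competition''. \emph{Econometrica} 47, 1979.

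K. Devriendt. Effective resistance is more than distance: Laplacians, simplices and the Schur complement. \emph{Linear Algebra Appl.} 639, 2022.

F. D\"orfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits Syst. I} 60, 2013.

R. Dudley. On second derivatives of convex functions. \emph{Math. Scand.} 41, 1977.

N. Economides. Symmetric equilibrium existence and optimality in differentiated product markets. \emph{J. Econ. Theory} 47, 1989.

G. Feng, X. Li and Z. Wang. On substitutability and complementarity in discrete choice models. \emph{Oper. Res. Lett.} 46, 2018.

P. G\"ardenfors. Imaging and conditionalization. \emph{J. Philos.} 79, 1982.

T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102, 2007.

L. Hilfiker, N. C. Brack and M. Sterchi. Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274, 2026.

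J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2002.

H. Hotelling. Stability in competition. \emph{Econ. J.} 39, 1929.

S. Jaffe and E. G. Weyl. Linear demand systems are inconsistent with discrete choice. \emph{B.E. J. Theor. Econ.} 10, 2010.

H. Leitgeb. Imaging all the people. \emph{Episteme} 14, 2017.

H. Leitgeb and R. Pettigrew. An objective justification of Bayesianism II. \emph{Philos. Sci.} 77, 2010.

R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

A. Martins and R. Astudillo. From softmax to sparsemax. \emph{ICML}, 2016.

R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

S. Salop. Monopolistic competition with outside goods. \emph{Bell J. Econ.} 10, 1979.

\emph{When can entmax be sampled by additive score noise?} Preprint, arXiv:2612.17151, 2026.
\endgroup

\appendix
\section{The entropy of an additive noise model}\label{app:rum}

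\begin{proof}[Proof of Corollary~\ref{cor:choice}]
We use the familiar duality between noise and regularisation (cf.\ Hofbauer and Sandholm, 2002). Put $H(p)=\sup\E\,\varepsilon_I$, where the supremum runs over all couplings of $\varepsilon$ with a random node $I$ of law $p$. This function is finite, and mixing couplings shows that it is concave.

If $p$ and $p'$ have total variation distance $\eta$, a coupling for one can be changed into a coupling for the other on an event of probability $\eta$. Since $\max_j|\varepsilon_j|$ is integrable, $H$ is continuous.

For $I$ with values in $A$, we have
\[
 \E(\theta_I+\varepsilon_I)\le\E\max_{j\in A}(\theta_j+\varepsilon_j).
\]
Ties have probability zero, so along any sequence of couplings approaching equality, $I$ equals the maximiser with probability tending to one. Hence $\pi^A(\theta)$ is the unique maximiser of $\ip{\theta}{\cdot}+H$ on $\Delta_A$.

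Suppose that $H$ were affine on a nontrivial segment. Its midpoint lies in the relative interior of a face $\Delta_A$ containing the segment, and $H|_{\Delta_A}$ has a supergradient $-\theta$ there. The whole segment would then consist of maximisers, contradicting uniqueness. Thus $H$ is continuous and strictly concave, and its masked links are the given choice probabilities. Theorem~\ref{thm:three}, whose proof uses only the entropy, now applies.
\end{proof}

\end{document}
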